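# The cost of returning from concepts to examples in a Hopfield-like network under arbitrary threshold control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network of Kang and Toyoizumi, each memory has a sparse and a dense encoding, and a global threshold selects between examples and concepts. We ask whether this switch works in both directions when the threshold and temperature may vary arbitrarily, even with feedback. We consider sufficiently low load, dense storage strength $\gamma<1/4$, and many examples $s$ per concept at a fixed concept strength $\lambda$. An example can be turned into its concept state while the norm of the overlaps stays of order one. The return is far more costly. For almost every $\gamma$, any protocol that leads from a concept to an example within an exponentially long time must first shrink the overlaps with all memories of that concept to $e^{-(1-o(1))L}$, plus a crosstalk term. The exponent $L\propto\sqrt s$ is explicit. A cue favoring one example by a factor $r>1$ changes it to $L/r$, which is attained when $\lambda$ is below an explicit positive constant. Above a second constant, and for every $\gamma<1/4$, no protocol recalls an example in that time before the overlaps fall to the crosstalk level. Both constants tend to $1/2$ in a sparse limit. The proofs concern the finite network and use no replica ansatz.

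## I. INTRODUCTION

A Hebbian network that stores correlated examples develops attractors for the concepts behind them [1]. Kang and Toyoizumi [2] added a sparse, independent encoding to each example, so that examples remain stable after concepts have formed. A high threshold retrieves the former and a low threshold the latter. They proposed that the hippocampal theta rhythm operates this switch [2, 3].

Stability of two states does not imply that a single global signal can carry the network from one to the other. The simulations of Ref. [2] use a constant threshold and find that passing from a concept to an example is the harder direction. They attribute its boundary to a crossing of energies. A rhythm or a feedback circuit can do much more than hold the threshold constant, and it can push the network uphill in energy. We therefore ask what the best possible global control can achieve.

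The answer is governed by a bottleneck in the overlaps. Before one example can separate from its siblings, the network must almost completely lose its overlap with all of them. Section II defines the model and the allowed protocols. Section III gives the depth of the bottleneck when there are many examples and the load is low. Its lower bound requires a nonresonance condition that holds for almost every $\gamma$, and the matching construction requires a slightly biased cue and a concept that is not too strong. We also show that the opposite direction has no bottleneck.

Section IV shows that strong concepts trap the network under every protocol, until the overlaps reach the crosstalk level. Section V discusses earlier work and limitations. The proofs are in Appendices A–D.

## II. THE MODEL

### A. Patterns and architecture

There are $N$ neurons $S_i\in\{0,1\}$ and $p=\alpha N$ concepts with $s\ge2$ examples each. Pattern entries are independent across neurons and concepts. The concept entry $\sigma^i_\mu=2\psi^i_\mu-1$ is uniform on $\pm1$. Given it, the dense entries $\sigma^i_{\mu\nu}=\pm1$ are independent with mean $c\sigma^i_\mu$. The sparse entries $\xi^i_{\mu\nu}$ are independent Bernoulli variables with mean $a$. Dividing the stored vectors of Ref. [2] by $1-2\gamma$ gives

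$$
x^i_{\mu\nu}=\xi^i_{\mu\nu}-a+g\sigma^i_{\mu\nu},\qquad g=\frac{\gamma}{1-2\gamma},\qquad J_{ij}=\frac1N\sum_{\mu\nu}x^i_{\mu\nu}x^j_{\mu\nu}\quad(i\ne j),\tag{1}
$$

with $J_{ii}=0$. Throughout, $0<a<1/2$, $0<c<1$, and $0<\gamma<1/4$. Thus $g<1/2$, and entries with $\xi=1$ exceed those with $\xi=0$. We write

$$
K=1-a+g=\max|x|,\qquad v=a(1-a)+g^2,\qquad v_3=a(1-a)(1-2a).
$$

At each update, a uniformly chosen neuron becomes active with probability $\operatorname{sig}[\beta(\sum_jJ_{ij}S_j-\theta)]$, where $\operatorname{sig}(y)=1/(1+e^{-y})$. One unit of time is $N$ updates.

We follow concept $\mu=1$ and drop its index. The overlaps with its stored memories, its sparse examples, and the concept itself are

$$
m_\nu=\frac1N\sum_ix^i_\nu S_i,\qquad \hat m_\nu=\frac{\sum_i(\xi^i_\nu-a)S_i}{Na(1-a)},\qquad \hat m_{\rm c}=\frac2N\sum_i\sigma^iS_i .
$$

Recall of example $\nu$ means $\hat m_\nu\approx1$. The Euclidean norm $\|m\|$ measures how strongly the state reflects the memories of this concept.

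### B. Protocols, cues, and the many-example limit

A *protocol* chooses $\theta$ and $\beta\in[0,\infty]$ before each neuron is drawn. It may use all the patterns and the entire history. A *schedule* is a protocol that depends only on time. The temperature is a dispensable control, since a threshold redrawn from a logistic distribution at each update reproduces it at $\beta=\infty$.

In the *cue*, each neuron independently shows $\xi_1$ with probability $\chi$ and the concept $\psi$ otherwise. The expected overlaps are $(1-\chi)gc/2+\chi a(1-a)\delta_{\nu1}$. Example 1 is thus favored by the factor

$$
r=1+\frac{2\chi a(1-a)}{(1-\chi)gc}.\tag{2}
$$

The pure concept cue has $r=1$.

In the *many-example limit*, $a$ is fixed, $s\to\infty$, $c\to0$, $g$ converges in $[0,1/2)$, and

$$
sg^2c^2\to\lambda\in(0,\infty).
$$

For fixed $\gamma$, this is the scaling $s\propto c^{-2}$ on which concepts form in Ref. [2]. The limit is *nonresonant* if one of the following holds:

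- **(N1)** $g$ is fixed and $\inf_{n\ge1}n^{3/2}\operatorname{dist}(2gn,\mathbb Z)>0$.
- **(N2)** $\sqrt{(\log s)/s}\ll g\ll s^{-1/4}$.

By the Borel–Cantelli lemma, (N1) holds for almost every $\gamma$. Constants $C$ and implied constants may depend on fixed parameters, but not on $s$, $p$, or $N$ unless indicated.

### C. Overview of mean-field equations

Let $x=(x_1,\dots,x_s)$ be the entries of one neuron, and let $E_\pm$ denote expectation given $\sigma=\pm1$. As $\alpha\to0$, a bounded schedule produces the dynamics

$$
\dot m=-m+F,\qquad F=E[xf],\qquad f=\operatorname{sig}[\beta(m\cdot x-\theta)]\tag{3}
$$

(Lemma 2). At zero temperature, with $\theta=(\frac12-a)m_1$, the example $\xi_1$ is a stable fixed point for every $s$.

For any $f$ that is nondecreasing in each coordinate,

$$
F_\nu=E[(x_\nu-gc\sigma)f]+gc\,E[\sigma f]\ \ge\ gc\,E[\sigma f]\ \ge\ 0.\tag{4}
$$

Indeed, given $\sigma$, the variable $x_\nu-gc\sigma$ is centered and independent of the other coordinates. Also, $x$ is stochastically larger under $E_+$ than under $E_-$.

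Let $\Lambda_\pm(u)=\log E_\pm e^{ux_\nu}$, and let $\Lambda$ be their common value at $c=0$. The addition formula for $\tanh$ gives, for $c\le1/2$ and $u\ge0$,

$$
\begin{aligned}
\Lambda'(u)&=\frac{ae^u}{1-a+ae^u}-a+g\tanh gu=vu+\tfrac12v_3u^2+O(u^3),\\
\Lambda_\pm'(u)&=\Lambda'(u)\pm gc\,[1+O(u)].
\end{aligned}\tag{5}
$$

## III. SWITCHING BETWEEN CONCEPTS AND EXAMPLES

### A. From concepts to examples

Define the exponent

$$
\boxed{\,L=\frac{v}{v_3}\,sgc=\frac{a(1-a)+g^2}{a(1-a)(1-2a)}\,sgc\,}\tag{6}
$$

so that $L\sim(v/v_3)\sqrt{\lambda s}$.

**Theorem 1 (the bottleneck is necessary).** *Take a nonresonant many-example limit, and fix $r\ge1$ and $\epsilon>0$. For all large $s$, all $N$ and $p$, every $\eta\ge\sqrt\alpha$, and every protocol, the following holds with probability at least $1-Cs^2e^{-\eta^2N}$. During the first $e^{\eta^2N}$ updates,*

$$
\max_\nu m_\nu\le(r+\epsilon)\min_\nu m_\nu\qquad\text{and}\qquad\max_\nu\hat m_\nu\le\epsilon
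$$

*at every step before the first one at which*

$$
\|m\|\le e^{-(1-\epsilon)L/r}+s^3\eta .\tag{7}
$$

At extensive load we may take $\eta=\sqrt\alpha$. The theorem then covers times exponential in $N$, and the last term of Eq. (7) represents crosstalk. Nothing is assumed about the overlaps with other concepts.

To state the converse, evaluate the following quantities at the limiting $g$:

$$
\Delta=\tfrac12-g,\qquad D=\max_{u\ge0}[\Lambda'(u)-vu],\qquad W_\infty=\sqrt\lambda\,\sigma+\sqrt v\,Z,
$$

where $Z$ is an independent standard normal variable. We have $D>0$ because $v_3>0$. Let $\lambda_-$ be the largest number such that every $\lambda\in(0,\lambda_-)$ satisfies

$$
E\Big[\big(K+W_\infty^2/\Delta\big)\,\mathbf 1\big\{\sqrt\lambda\,|W_\infty|\ge\Delta D\big\}\Big]<a(1-a).\tag{8}
$$

The left side vanishes as $\lambda\to0$, so $\lambda_->0$.

**Theorem 2 (the exponent is attained).** *Take a many-example limit with $\lambda<\lambda_-$, and fix $r>1$ and $\epsilon>0$. For each large $s$ there is a schedule of finite duration with the following property. With probability tending to one as $\alpha\to0$, the final state differs from $\xi_1$ in at most $\epsilon N$ neurons, and*

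$$
\|m\|\ge e^{-(1+\epsilon)L/r}
$$

*throughout.*

Under the hypotheses of both theorems, with $\alpha\to0$ taken first, the best achievable value of $\min_t\|m\|$ on the way to recall is therefore

$$
\exp[-(1+o(1))L/r].
$$

Equation (7) also gives a capacity for this direction of recall. With $\eta=\sqrt\alpha$, a protocol that keeps $\|m\|$ above $2s^3\sqrt\alpha$ can succeed only if $s=O(\log^2(1/\alpha))$. By comparison, the static capacity calculated in Ref. [2] grows as a power of $1/\alpha$.

### B. From examples to concepts

The concept state at zero threshold is $S_i=\mathbf 1\{\sum_\nu x^i_\nu>0\}$. Its concept overlap tends to $\operatorname{erf}\sqrt{\lambda/2v}$, and this value can be reached without a bottleneck.

**Theorem 3 (the opposite direction).** *Take any many-example limit, start from $\xi_1$, and fix $\epsilon>0$. There is $c_0>0$, independent of $s$, such that each large $s$ admits a schedule of finite duration with the following property. With probability tending to one as $\alpha\to0$, we have $\|m\|\ge c_0$ throughout and $\hat m_{\rm c}\ge\operatorname{erf}\sqrt{\lambda/2v}-\epsilon$ at the end.*

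### C. Origin of the exponent

The following heuristic explains Eq. (6). Selecting neurons in the upper tail of $m\cdot x$ tilts their entries by a vector $u\propto m$. By Eq. (5),

$$
F_\nu\propto gc+vu_\nu+\tfrac12v_3u_\nu^2 .
$$

The constant term comes from the concept and equalizes the overlaps. The linear term preserves their ratios. Only the quadratic term, which comes from the skewness of the sparse code, amplifies differences.

For $u=(ru_0,u_0,\dots,u_0)$, amplification requires $\frac12v_3ru_0^2>gc$. The fraction of neurons this far in the tail is about $e^{-vsu_0^2/2}$, which is then at most $e^{-L/r}$.

## IV. LIMITS OF HETEROASSOCIATION

### A. A trap for strong concepts

The next result needs neither a limit nor nonresonance.

**Theorem 4 (the trap).** *Suppose that an integer $n_0$ and $q=P[\operatorname{Bin}(s-1,c)\ge n_0]>0$ satisfy*

$$
2g^2c\,n_0>(1+2g)K\,\frac{2-q}{q}.\tag{9}
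$$

*There is $C'=C'(a,g,c,s)$ with the following property. For every cue with $\chi\le1/2$, every $\eta\ge\sqrt\alpha$, and every protocol, with probability at least $1-Cs^2e^{-\eta^2N}$,*

$$
\max_\nu\hat m_\nu\le1-q/2+C'\eta
$$

*at each of the first $e^{\eta^2N}$ steps that precedes the first step with $\|m\|\le C'\eta$.*

For any fixed $a$, $\gamma$, and $c$, condition (9) holds with $q\to1$ as $s\to\infty$. At the values $a=0.01$, $\gamma=0.1$, and $c=0.4$ of Ref. [2], Hoeffding's inequality shows that $n_0=120$ works for all $s\ge400$, with $q>0.999$. The examples remain stable fixed points of Eq. (3), but their overlaps cannot be raised much above $1/2$. This is the overlap of the half of an example that agrees with its concept.

### B. The sparse limit and the energy criterion

In the many-example limit, $sc\to\infty$. Taking $n_0$ slightly below $sc$ shows that Eq. (9) holds with $q\to1$ whenever

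$$
\lambda>\lambda_+=\tfrac12(1+2g)K .
$$

Now let $a\to0$ with $g^2\log(1/a)\to0$. Appendix C shows that

$$
\lambda_-\to\tfrac12,\qquad\lambda_+\to\tfrac12 .\tag{10}
$$

In this sparse limit, controlled recall thus has a sharp boundary at $s\gamma^2c^2=1/2$.

The energy crossing of Ref. [2], at their threshold $\theta=0.6a$ in our units, lies at $\lambda\approx2.4a$. For sparse patterns, Theorem 2 gives recall far beyond this value. Conversely, Theorem 1 imposes the bottleneck even when the energies favor the example.

## V. DISCUSSION

With many examples per concept, global control acts very differently in the two directions. Generalization preserves overlaps of order one, while returning to an example requires nearly erasing them. If a rhythm performs this return, the model predicts an intervening phase that carries very little trace of the category. Input specific to one example helps by dividing the exponent by $r$.

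Earlier work treats static states or particular forms of driving. Gutfreund [4] moves between levels of a hierarchy with a pattern-dependent field. Kimoto and Okada [5] show that the threshold selects among mixed states of correlated sparse patterns, and Gayrard [6] constructs mixed states rigorously. Closest to our setting, Kawamura and Okada [7] show that a random input common to all neurons can move a hierarchical network from a memory to a mixture. Reference [3] simulates oscillating thresholds, and Rooke *et al.* [8] study the thermodynamic cost of driving by pattern-aligned fields. We know of no earlier bound that holds over all threshold protocols.

Our tools have established origins. Equations of the form (3) are classical [9]. Contraction of cones goes back to Birkhoff [10], and symmetry breaking by higher cumulants is familiar from Hebbian independent component analysis [11]. Appendix B uses Cramér tilting and Esseen smoothing [12]. Diophantine conditions were used to improve normal approximation for such four-valued variables by Bobkov [13].

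Several cases remain open. We have not proved Theorem 1 for fixed rational $\gamma$, where the fields can lie on a lattice. For $r=1$ we prove only the necessity of the bottleneck. At fixed $a$, we have not located the boundary between $\lambda_-$ and $\lambda_+$. The results also require small $\alpha$ in terms of $s$, and they do not describe the network after it reaches the crosstalk level. They do not conflict with the heteroassociation simulations of Ref. [2] at $s=20$, where Eq. (6) gives only $L\approx0.7$ to $2.6$.

## APPENDIX A: FROM MEAN-FIELD RESPONSES TO FINITE NETWORKS

### 1. Arbitrary protocols

Let $\mathcal C_R$ be the cone of positive vectors with $\max m_\nu\le R\min m_\nu$. A *$d$-response* to such an $m$ is a function $f(x)$ that satisfies, for some $\theta$,

$$
\mathbf 1\{m\cdot x>\theta+d\min m_\nu\}\le f(x)\le\mathbf 1\{m\cdot x\ge\theta\}.
$$

The window of width $d$ absorbs the missing self-coupling. We again write $F=E[xf]$.

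**Lemma 1.** *Let $1\le R'<R$, $0<d\le1$, and $\delta\ge0$. Suppose that every $d$-response to every $m\in\mathcal C_R$ satisfies*

$$
F_\nu-R'F_{\nu'}\le\delta,\qquad E[(\xi_\nu-a)f]\le a(1-a)\hat m_*\tag{A1}
$$

*for all $\nu,\nu'$. Let the cue have $r\le R'$ and $\chi\le\hat m_*$. For $\sqrt\alpha\le\eta\le1$, put*

$$
m_*=\frac{\delta+CR\sqrt s\,\eta}{R-R'}+\frac{3s\eta}{d}.
$$

*With probability at least $1-Cs^2e^{-\eta^2N}$, the following holds during the first $e^{\eta^2N}$ updates. Before the first step with $\min m_\nu\le m_*$, we have $m\in\mathcal C_R$ and $\hat m_\nu\le\hat m_*+C\sqrt s\,\eta$. At that step, $\|m\|\le\sqrt sRm_*$.*

*Proof.* Let $\ell(x)$ be one of the functions $x_\nu-R'x_{\nu'}$ or $\xi_\nu-a$. Let $\bar\ell$ be its bound in Eq. (A1), and let $A_k=N^{-1}\sum_i\ell(x^i)S_i(k)$. Then

$$
A_{k+1}=(1-1/N)A_k+\Phi_k/N+\zeta_k .
$$

Here $\Phi_k$ is the average over neurons of $\ell(x^i)$ times the activation probability. The $\zeta_k$ are martingale differences bounded by $2\|\ell\|_\infty/N$. Since $\sum_j(1-1/N)^{2j}\le N$, Azuma's inequality and a union bound give

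$$
A_k\le\max\{A_0,\Phi_0,\dots,\Phi_{k-1}\}+4\|\ell\|_\infty\eta\tag{A2}
$$

for all $k\le e^{\eta^2N}$, except with probability $e^{-\eta^2N}$. Hoeffding's inequality gives $A_0\le\bar\ell+2\|\ell\|_\infty\eta$ and $m_\nu(0)\ge-3\eta$, each with the same error probability.

We next bound $\Phi_k$. Define the overlaps $m_{\mu\nu}$ for all concepts, and put $\tilde h_i=\sum_{\mu\nu}x^i_{\mu\nu}m_{\mu\nu}$. The true field lies in $[\tilde h_i-3s\eta,\tilde h_i]$, because $K^2\alpha s\le3s\eta$. A sigmoid is a mixture of step functions. Hence $\Phi_k$ is at most the supremum over $\theta$ of

$$
\frac1N\sum_i\Big[\ell^+(x^i)\mathbf 1\{\tilde h_i\ge\theta\}-\ell^-(x^i)\mathbf 1\{\tilde h_i>\theta+3s\eta\}\Big].\tag{A3}
$$

Half-spaces in $\mathbb R^{ps}$ have VC dimension $ps+1$. For a class of VC dimension $n$, the expected supremum of the difference between empirical and true probabilities is at most $C\sqrt{n/N}$ [14, Theorem 8.3.23]. Apply this on the level sets of $\ell^\pm$, and then use the bounded-differences inequality. Except with probability $2e^{-\eta^2N}$, Eq. (A3) exceeds its expectation by at most $C\|\ell\|_\infty\sqrt s\,\eta$, uniformly in all the coefficients $m_{\mu\nu}$ and in $\theta$.

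In that expectation the coefficients are fixed, so the other concepts merely shift $\theta$ by an independent amount. Given the shift, the expectation has the form $E[\ell f]$. If $m\in\mathcal C_R$ and $\min m_\nu>m_*$, then $f$ is a $d$-response. In that case $\Phi_k\le\bar\ell+C\|\ell\|_\infty\sqrt s\,\eta$.

Now argue by induction. If $m\in\mathcal C_R$ and $\min m_\nu>m_*$ at all steps before $k$, Eq. (A2) gives the bound on $\hat m_\nu$ and

$$
m_\nu-R'm_{\nu'}\le(R-R')m_*
$$

at step $k$. If $\min m_\nu>m_*$ still holds, then $m\in\mathcal C_R$. Otherwise $\max m_\nu\le Rm_*$. Also $\min m_\nu\ge-m_*$, by the initial bound or because one update moves an overlap by at most $K/N\le m_*$. ∎

### 2. Bounded schedules

**Lemma 2.** *Fix $s$ and a bounded, piecewise continuous schedule on a finite time interval. As $\alpha\to0$, $m$ converges uniformly in probability to the solution of Eq. (3) started at the expected overlaps of the cue. Likewise, $N^{-1}\sum_i\ell_iS_i$ converges to the solution of $\dot A=-A+E[\ell f]$ for any function $\ell$ of a neuron's entries in concept 1.*

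*Proof.* Constants here may depend on $s$ and the schedule. Let $X$ be the $N\times ps$ matrix of entries and $M=X^{\mathsf T}S/N$. The rows of $X$ are independent and uniformly sub-Gaussian. Hence $\|X\|^2\le CN$ with probability tending to one [14, Theorem 4.6.1].

Up to a self-coupling error of norm $O(\alpha)$, the drift of $M$ is

$$
-M+N^{-1}X^{\mathsf T}\operatorname{sig}[\beta(XM-\theta)],
$$

which is $C$-Lipschitz in $M$. At the deterministic point $M=(m(t),0)$, its second term is an average of independent vectors with mean $(F,0)$ and total variance $O(\alpha)$. The initial condition also has total variance $O(\alpha)$. The martingale increments have squared norm $O(p/N^2)$, so Doob's inequality bounds the martingale by $O(\sqrt\alpha)$ in $L^2$. Grönwall's inequality proves the first claim. The drift of the second quantity is also Lipschitz in $M$, so the same argument applies. ∎

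## APPENDIX B: NECESSITY OF THE BOTTLENECK

Fix $R>1$ and $0<\epsilon<1/2$. We show that for large $s$, every $(1/s)$-response to every $m\in\mathcal C_R$ satisfies

$$
F_\nu-(R-1/s)F_{\nu'}\le Ce^{-(1-2\epsilon)L/R}.\tag{B1}
$$

Normalize $\min m_\nu=1$ and write $h=m\cdot x$. All estimates are uniform in $m$ and $f$.

Replacing $(x,\sigma,f)$ by $(-x,-\sigma,1-f)$ preserves $F$ and reverses the sign of $v_3$ in Eq. (5). We may therefore assume $\theta\ge-1/s$, provided we allow either sign there.

### 1. Extreme thresholds

Let $\theta_*^2=2(1-\epsilon)v\|m\|^2L/R$, so that $\theta_*\asymp s^{3/4}$. For $0\le b=O(s^{-1/4})$, Eq. (5) gives

$$
\log E_\pm e^{bh}=\tfrac12vb^2\|m\|^2+O(s^{1/4}).
$$

If $\theta>\theta_*$, the Chernoff bound with $b=\theta_*/(v\|m\|^2)$ gives $Ef\le e^{-(1-\epsilon)L/R+O(s^{1/4})}$. This proves Eq. (B1) in that case. From now on, $\theta\le\theta_*$.

### 2. A local estimate under tilting

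Condition on $\sigma=\varsigma$, tilt the law by $e^{bh}$, and denote the resulting expectation by $\tilde E$. Choose $b=b_\varsigma>0$ so that $\tilde Eh=\theta$ if $\theta>E_\varsigma h$, and take $b=0$ otherwise. The tilted mean is increasing in $b$ and equals $bv\|m\|^2+O(\sqrt s)$ for $b=O(s^{-1/4})$. Since $\|m\|^2\ge s$, we obtain

$$
b=\frac{\theta}{v\|m\|^2}+O(s^{-1/2}),\qquad\tfrac12Rv_3b^2\le(1-\epsilon+o(1))\,gc.\tag{B2}
$$

The coordinates remain independent under the tilt, with variances $v_\nu=v+o(1)$. Let $V\asymp s$ be the variance of $h$, and set

$$
\hat h=\frac{h-\tilde Eh}{\sqrt V},\qquad y_\nu=x_\nu-\tilde Ex_\nu,\qquad c_\nu=\frac{m_\nu v_\nu}{\sqrt V}.
$$

We claim that, uniformly in $z$,

$$
\tilde E[y_\nu\mathbf 1\{\hat h>z\}]=c_\nu\varphi(z)+o(s^{-3/4}),\qquad\tilde P(|\hat h-z|\le1/s)=o(s^{-3/4}),\tag{B3}
$$

where $\varphi$ is the standard normal density.

Each $x_\nu$ is a sum of two independent two-point variables with gaps $1$ and $2g$, whose probabilities are bounded away from zero. Thus

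$$
|\tilde Ee^{iyx_\nu}|\le\exp\{-[\sin^2(y/2)+\sin^2(gy)]/C\}.
$$

For $|y|\le1$, the bracket is at least $y^2/C$. For larger $|y|$ we use nonresonance.

- Under (N1), write $|y|=2\pi n+e$ with $|e|\le\pi$. If $n\ge1$, then $|e|$ or $\operatorname{dist}(gy/\pi,\mathbb Z)$ is at least $n^{-3/2}/C$. The bracket is therefore at least $|y|^{-3}/C$ for $|y|\ge1$. Put $\Omega=s^{0.3}$.
- Under (N2), put $\Omega=1/g$. The bracket is at least $g^2/C$ for $1\le|y|\le\Omega$.

In both cases $s^{1/4}\ll\Omega\le s^{1/2}$, and the bracket is $\gg(\log s)/s$ on $1\le|y|\le\Omega$. Put $k_*=\Omega\sqrt V/R$, so that $1/k_*=o(s^{-3/4})$. For $|k|\le k_*$, the product of any $s-2$ or more factors of $\tilde Ee^{ik\hat h}$ has modulus at most $e^{-k^2/C}+s^{-10}$.

For $|k|\le\sqrt V/R$, each factor differs from its Gaussian counterpart by $O(|k|^3s^{-3/2})$. Moreover,

$$
\tilde E[y_\nu e^{ikm_\nu y_\nu/\sqrt V}]=ikc_\nu+O(k^2/s).
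$$

Telescoping the product of the other $s-1$ factors gives

$$
\tilde E[y_\nu e^{ik\hat h}]-ikc_\nu e^{-k^2/2}=O\big(s^{-1}(k^2+k^4)e^{-k^2/C}\big).\tag{B4}
$$

For $\sqrt V/R\le|k|\le k_*$, the left side is $O(s^{-9})$.

Let $U$ be independent, with density proportional to $[\sin(k_*u/4)/u]^4$. Its characteristic function vanishes outside $[-k_*,k_*]$, and $E|U|\le C/k_*$. By Fourier inversion, $\hat h+U$ has a bounded density. Since $|U|\le2E|U|$ with probability at least $1/2$, it follows that

$$
\tilde P(|\hat h-z|\le\delta)\le C(\delta+1/k_*).\tag{B5}
$$

Fourier inversion of Eq. (B4) gives

$$
\tilde E[y_\nu\mathbf 1\{\hat h+U>z\}]=c_\nu E\varphi(z-U)+O(1/s).
$$

By Eq. (B5), removing $U$ costs $O(1/k_*)$. This proves Eq. (B3).

### 3. Contraction of the cone

Put $\tau=b\sqrt V=O(s^{1/4})$, $z_0=(\theta-\tilde Eh)/\sqrt V$, and $w=e^{-b(h-\theta)}f$. Either $z_0=0$, or $\tau=0$ and $-C\le z_0\le0$.

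Outside the response window, $w=e^{-\tau(\hat h-z_0)}\mathbf 1\{\hat h>z_0\}$, which has total variation at most 2 as a function of $\hat h$. Inside the window, $0\le w\le1$. The Berry–Esseen theorem and Eq. (B3) therefore give

$$
\begin{aligned}
\tilde Ew&=\int_{z_0}^\infty e^{-\tau(z-z_0)}\varphi(z)\,dz+O(s^{-1/2})\ \ge\ \frac1{C(1+\tau)},\\
\tilde E[y_\nu w]&=c_\nu\int_{z_0}^\infty e^{-\tau(z-z_0)}z\varphi(z)\,dz+o(s^{-3/4}).
\end{aligned}\tag{B6}
$$

The last integral lies in $[0,C/(1+\tau)]$. Consequently,

$$
\tilde E[y_\nu w]/\tilde Ew=b'm_\nu+o(s^{-1/2}),
$$

where $0\le b'\le Cs^{-1/2}$ does not depend on $\nu$. Write $P_\varsigma=E_\varsigma f$. Undoing the tilt and using Eq. (5), with $gc\asymp s^{-1/2}$, we find

$$
E_\varsigma[x_\nu f]=P_\varsigma\big[\varsigma gc+\Psi_\varsigma(m_\nu)+o(gc)\big],\qquad\Psi_\varsigma(y)=(vb+b')y\pm\tfrac12v_3b^2y^2 .
$$

The function $\Psi_\varsigma$ is nondecreasing on $[1,R]$, and $\Psi_\varsigma(R)-R\Psi_\varsigma(1)\le\frac12v_3b^2R(R-1)$. Hence

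$$
F_\nu-RF_{\nu'}\le\frac{R-1}2\Big[-gc(P_+-P_-)+\sum_\varsigma P_\varsigma\big(\tfrac12Rv_3b_\varsigma^2+o(gc)\big)\Big].\tag{B7}
$$

We claim that the bracket is at most $-gc(P_++P_-)/C$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $\theta/\sqrt s$ is bounded.* Then $b_\varsigma^2=O(1/s)=o(gc)$. The conditional means of $h$ differ by $2gc\sum m_\nu\asymp\sqrt s$. The central limit theorem gives $P_+-P_-\ge1/C$, and the claim follows.

*Case 2: $\theta/\sqrt s\to\infty$.* Then $\tau_+\to\infty$. Bound $P_-$ above by the Chernoff bound at $b_+$, and bound $P_+$ below by Eq. (B6). Since $\Lambda_+(u)-\Lambda_-(u)\ge gcu$ for small $u$,

$$
P_-/P_+\le C(1+\tau_+)e^{-sgcb_+}\le C(1+\tau_+)e^{-\tau_+/C}\to0 .
$$

By Eq. (B2), the bracket is at most $-(\epsilon-o(1))gcP_+$.

Finally, $|F_{\nu'}|\le K(P_++P_-)/2$ and $1/s=o(gc)$. Replacing $R$ by $R-1/s$ on the left of Eq. (B7) therefore leaves it nonpositive. This proves Eq. (B1).

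### 4. Proof of Theorem 1

Changing $\xi_\nu$ affects $f$ only if the rest of $h$ lies in an interval of length $R+1$. By the Berry–Esseen theorem, the second condition in Eq. (A1) holds with $\hat m_*=Cs^{-1/2}$. Equation (2) gives $\chi=O(s^{-1/2})$ as well.

Apply Lemma 1 with $R$ slightly larger than $r$, $R'=R-1/s$, and $d=1/s$. Use Eq. (B1) with a sufficiently small value of its $\epsilon$. For large $s$, $\sqrt sRm_*$ is then at most the right side of Eq. (7). Since $\|m\|\le K\sqrt s$ always, we may assume $\eta\le Ks^{-5/2}$. Thus $\hat m_*+C\sqrt s\,\eta\to0$. ∎

## APPENDIX C: CONSTRUCTION OF SCHEDULES

Equation (3) preserves the form $m=(m_1,m_0,\dots,m_0)$. Write $F=(F_1,F_0,\dots,F_0)$ and

$$
\rho=\frac{m_1}{m_0},\qquad z=\frac{\sqrt s\,m_0}{m_1},\qquad W=\frac1{\sqrt s}\sum_{\nu>1}x_\nu .
$$

Then $m\cdot x=m_1(x_1+zW)$ and

$$
m_0\dot\rho=F_1-\rho F_0,\qquad\sqrt sF_0=\frac s{s-1}E[Wf].
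$$

The variable $W$ has bounded fourth moments. It converges in law to $W_\infty$, jointly with $\sigma$ and asymptotically independently of $x_1$. Equation (4) keeps the overlaps nonnegative. Since $\dot m_1=F_1-m_1$, the overlap $m_1$ never falls below the smaller of its initial value and $\inf F_1$.

We specify the controls as functions of $m$. Evaluating them along the resulting solution gives a schedule to which Lemma 2 applies.

### 1. Proof of Theorem 2

Fix a small $\kappa>0$. Let $u=\beta m$, with $u_1=O(1)$ and $u_0=O(s^{-1/4})$, and let $\mathcal Z(u)=Ee^{u\cdot x}$. In the first two stages, choose

$$
\beta\theta=\kappa^{-1}\big[\log\mathcal Z((1+\kappa)u)-\log\mathcal Z(u)+s^{1/4}\big].
$$

Since $0\le e^y-\operatorname{sig}y\le e^{(1+\kappa)y}$, Eq. (5) gives

$$
F_\nu=Q\big[\Lambda'(u_\nu)+gc\,(\bar\sigma+O(u_\nu))+O(e^{-s^{1/4}})\big].\tag{C1}
$$

Here $Q=\mathcal Z(u)e^{-\beta\theta}$, and $\bar\sigma\in[0,1]$ is the mean of $\sigma$ under the tilt $e^{u\cdot x}$. For bounded $y\ge0$, we have $\log\mathcal Z(yu)=\frac12y^2vsu_0^2+O(s^{1/4})$. Therefore

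$$
\log Q=-\tfrac12(1+\kappa)vsu_0^2+O(s^{1/4}).\tag{C2}
$$

*Stage 1: $r\le\rho\le\epsilon_1\sqrt s$.* Choose $\beta$ so that $u_0u_1=2(1+\kappa)gc/v_3$. Then $u_1=O(\sqrt{\epsilon_1})$, and

$$
\Lambda'(u_1)-\rho\Lambda'(u_0)=u_1(u_1-u_0)\big[\tfrac12v_3+O(u_1)\big]=(\rho-1)(1+\kappa)gc\,[1+O(u_1)].
$$

For sufficiently small fixed $\epsilon_1$, Eq. (C1) gives $F_1-\rho F_0\ge Qgc\,\kappa(r-1)/4$. Thus $\rho$ crosses this range in finite time. By Eq. (C2),

$$
F_1\ge\exp[-(1+\kappa)^2L/r-O(s^{1/4})]\tag{C3}
$$

throughout the stage.

By continuity in Eq. (8), we can now fix $z_*>\sqrt\lambda/D$ and $0<\Delta'<\Delta$ such that

$$
E\big[(K+W_\infty^2/\Delta')\mathbf 1\{z_*|W_\infty|\ge\Delta'\}\big]<a(1-a).\tag{C4}
$$

Decrease $\epsilon_1$ if necessary so that $z_*<1/\epsilon_1$.

*Stage 2: $z_*\le z\le1/\epsilon_1$.* Let $u_1$ be a maximizer in the definition of $D$, so that $u_0=u_1z/\sqrt s$. Equations (C1) and (C2) give

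$$
F_1-\rho F_0\ge Q\big[D-\sqrt\lambda/z_*-o(1)\big]>0,\qquad Q=e^{-O(s^{1/4})}.
$$

Thus $z$ reaches $z_*$ in finite time, and Eq. (C3) remains valid.

*Stage 3: $z\le z_*$.* Use $f=\operatorname{sig}[B(x_1+zW-\frac12+a)]$. Outside the event $\mathcal E=\{z|W|\ge\Delta'\}$, we have $|f-\xi_1|\le e_B:=e^{-B(\Delta-\Delta')}$. On $\mathcal E$, we have $|W|/z\le W^2/\Delta'$. Since $E[W\xi_1]=0$,

$$
F_1-\rho F_0\ge a(1-a)-\frac s{s-1}E\big[(K+W^2/\Delta')\mathbf 1_{\mathcal E}\big]-Ce_B(1+1/z).
$$

Put $z_1=\Delta'/(K\sqrt s)$. By Eq. (C4), for large $s$ and then large $B$, the right side is at least $1/C$ on $[z_1,z_*]$. Hence $z$ reaches $z_1$ and never exceeds it again.

From then on $\mathcal E$ is empty, so $F_1\ge a(1-a)-Ke_B$. By Lemma 2, the fraction of neurons that disagree with $\xi_1$ relaxes to at most $e_B$. Choose $B$ and the duration so that it ends below $\epsilon/2$.

Initially $m_1\ge gc/4$, and Eq. (C3) holds in all three stages. Taking $(1+\kappa)^2<1+\epsilon$ and applying Lemma 2 proves the theorem. ∎

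### 2. Proof of Theorem 3

Initially $m_1=a(1-a)$ and $z=0$. Put $G=\sqrt sF_0$, so that $m_1\dot z=G-zF_1$. We keep $\theta=0$.

Consider first the limiting variable $W_\infty$ and the response $f=\mathbf 1\{W_\infty+x_1/z>0\}$. As $z\to\infty$,

$$
\begin{aligned}
zF_1&\to\sqrt v\,\varphi(\sqrt{\lambda/v}),\\
G&\to G_\infty=\sqrt v\,\varphi(\sqrt{\lambda/v})+\tfrac12\sqrt\lambda\operatorname{erf}\sqrt{\lambda/2v},\\
2E[\sigma f]&\to\operatorname{erf}\sqrt{\lambda/2v}.
\end{aligned}
$$

We can therefore fix large $z_2$ and $B$ such that, for all large $s$, the response $f=\operatorname{sig}[B(W+x_1/z)]$ has two properties. First, $G>zF_1$ at $z=z_2$. Second, for all $z\ge z_2$,

$$
G\ge G_\infty/2,\qquad2E[\sigma f]\ge\operatorname{erf}\sqrt{\lambda/2v}-\epsilon/2 .
$$

The second property is uniform in $z$ because $|x_1/z|\le K/z_2$.

To reach $z_2$, use $f=\operatorname{sig}[\kappa(x_1+zW)]$ with small fixed $\kappa$. We have $\operatorname{sig}'(y)=\frac14+O(y^2)$, $EW^2\to v+\lambda$, and $E[W\operatorname{sig}(\kappa x_1)]>0$. Also $E[x_1\operatorname{sig}(\kappa zW)]=O(gc)$. Thus, on $[0,z_2]$,

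$$
G>\tfrac14\kappa z\,[v+\lambda-O(\kappa^2)-o(1)],\qquad F_1=\tfrac14\kappa\,[v+O(\kappa^2)]+o(1).
$$

So $z$ reaches $z_2$ in finite time, while $m_1\ge\min\{a(1-a),\kappa v/8\}$.

Now switch to the response with gain $B$. The first property keeps $z\ge z_2$. The second keeps $\sqrt s\,m_0$ bounded below independently of $s$, and it brings $\hat m_{\rm c}$ above the required value. Lemma 2 completes the proof. ∎

### 3. The sparse limit

Suppose $a\to0$ and $g^2\log(1/a)\to0$, so that $v\log(1/a)\to0$. Taking $u=2\log(1/a)$ shows that $D\ge1-o(1)$, and hence $\Delta D\ge\frac12-o(1)$.

Uniformly for $\lambda\le\lambda_0<1/2$, the event in Eq. (8) then requires $\sqrt v|Z|\ge1/C$. The left side of Eq. (8) is $O(e^{-1/(Cv)})=o(a)$. Thus $\liminf\lambda_-\ge1/2$. Theorems 2 and 4 imply $\lambda_-\le\lambda_+$, and $\lambda_+\to1/2$. This proves Eq. (10).

## APPENDIX D: THE TRAP

Put $R'=K(2-q)/(qgc)$. By Eq. (9), we can choose $R>R'$ and $0<d<\min\{2g,1-2g\}$ such that

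$$
2gn_0>(1+2g)R+d.\tag{D1}
$$

Let $f$ be a $d$-response to $m\in\mathcal C_R$, normalized by $\min m_\nu=1$. Raising $m\cdot x$ by more than $d$ cannot decrease $f$. In particular, $f$ is nondecreasing in each coordinate.

Generate each dense entry by *pinning* it to $\sigma$ with probability $c$ and drawing it uniformly otherwise. Fix $\nu$, and let $n$ be the number of pinned entries other than $\nu$. Define

$$
p_n^\pm(y)=E[f\mid n,\ \sigma=\pm1,\ x_\nu=y].
$$

These functions are nondecreasing in $y$. Pinning one more entry raises $p_n^+$ and lowers $p_n^-$, and $p_0^+=p_0^-$. Consequently,

$$
H_n=\tfrac12\big(E_+p_n^+-E_-p_n^-\big)
$$

is nonnegative and nondecreasing in $n$. Its average $H=E[\sigma f]$ satisfies $H\ge qH_{n_0}$.

Suppose $n\ge n_0$. Flipping $\sigma$ from $-1$ to $+1$ raises the field by at least $2gn_0$, whereas changing $x_\nu$ alters it by at most $(1+2g)R$. By Eq. (D1), there is a constant $\omega_n\in[0,1]$ with

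$$
p_n^-(y')\le\omega_n\le p_n^+(y)\quad\text{for all }y,y'.\tag{D2}
$$

Since $E_+x_\nu+E_-x_\nu=0$, we may subtract this constant to obtain

$$
E[x_\nu f\mid n]=\tfrac12\sum_\varsigma E_\varsigma[x_\nu(p_n^\varsigma-\omega_n)]\le KH_n .
$$

If $n<n_0$, then $p_{n_0}^-\le p_n^\varsigma\le p_{n_0}^+$, so

$$
|p_n^\varsigma-\omega_{n_0}|\le(p_{n_0}^+-\omega_{n_0})+(\omega_{n_0}-p_{n_0}^-).
$$

The first term on the right has its larger expectation under $E_+$, and the second under $E_-$. Hence $E[x_\nu f\mid n]\le2KH_{n_0}$. Averaging over $n$ and using Eq. (4), we find

$$
F_\nu\le KH+\frac{2K(1-q)}qH=R'gcH\le R'F_{\nu'} .
$$

This is the first condition in Eq. (A1), with $\delta=0$.

For the second condition, note that

$$
\frac{E[(\xi_\nu-a)f]}{a(1-a)}=E[f\mid\xi_\nu=1]-E[f\mid\xi_\nu=0].
$$

Given $n\ge n_0$, Eq. (D2) bounds this difference by $\frac12(1-\omega_n)+\frac12\omega_n=\frac12$. Otherwise it is at most 1. We may therefore take $\hat m_*=1-q/2$.

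Finally, a cue with $\chi\le1/2$ has $\chi\le\hat m_*$ and

$$
r\le1+\frac{2a(1-a)}{gc}\le\frac K{gc}\le R'.
$$

Lemma 1 now proves Theorem 4 for $\eta\le1$. For $\eta>1$, the claim is vacuous once $C'\ge K\sqrt s$. ∎

## REFERENCES

[1] J. F. Fontanari, Generalization in a Hopfield network, J. Phys. (France) **51**, 2421 (1990).

[2] L. Kang and T. Toyoizumi, A Hopfield-like network with complementary encodings of memories, arXiv:2302.04481 (2023).

[3] L. Kang and T. Toyoizumi, Distinguishing examples while building concepts in hippocampal and artificial networks, Nat. Commun. **15**, 647 (2024).

[4] H. Gutfreund, Neural networks with hierarchically correlated patterns, Phys. Rev. A **37**, 570 (1988).

[5] T. Kimoto and M. Okada, Mixed states in a sparsely encoded associative memory model storing ultrametric patterns, arXiv:cond-mat/0211428.

[6] V. Gayrard, Mixed memories in Hopfield networks, arXiv:2504.04879.

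[7] M. Kawamura and M. Okada, Stochastic transitions of attractors in associative memory models with correlated noise, arXiv:cond-mat/0607557.

[8] S. Rooke, D. Krotov, V. Balasubramanian, and D. Wolpert, Stochastic thermodynamics of associative memory, arXiv:2601.01253.

[9] A. C. C. Coolen and T. W. Ruijgrok, Image evolution in Hopfield networks, Phys. Rev. A **38**, 4253 (1988).

[10] G. Birkhoff, Extensions of Jentzsch's theorem, Trans. Am. Math. Soc. **85**, 219 (1957).

[11] A. Hyvärinen and E. Oja, Independent component analysis by general nonlinear Hebbian-like learning rules, Signal Process. **64**, 301 (1998).

[12] V. V. Petrov, *Sums of Independent Random Variables* (Springer, 1975).

[13] S. G. Bobkov, Central limit theorem and Diophantine approximations, J. Theor. Probab. **31**, 2390 (2018).

[14] R. Vershynin, *High-Dimensional Probability*, 1st ed. (Cambridge University Press, 2018).
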